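# Which Couplings Can the Min-Max Gradient Flow Compute?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conger, Hoffmann, Baptista and Mazumdar proposed computing optimal transport plans with a min-max gradient flow. We determine the possible limits of its weak solutions for the quadratic cost, at every positive ratio of the two timescales. For strongly log-concave marginals, every limit point is a coupling whose two barycentric projections are gradients. For generic Gaussian marginals in dimension $d\ge2$ we prove the converse: every such coupling, with at most one exception, is the limit of a solution with smooth positive initial datum. Those that cost less than the independent coupling can all be reached from the independent coupling. All of these solutions satisfy the exact energy identity. The proof is by convex integration.

## 1 Introduction

The Kantorovich problem asks for the coupling of two laws $\mu,\nu$ on $\mathbb R^d$ that minimizes
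$$c(\rho)=\frac12\iint|x-y|^2\,d\rho(x,y).$$
Conger, Hoffmann, Baptista and Mazumdar [8] replace the marginal constraints by the game
$$\inf_\rho\sup_\Lambda E(\rho,\Lambda),\qquad E=c(\rho)+\Lambda K(\rho),\qquad K(\rho)=\mathrm{KL}(\rho_1|\mu)+\mathrm{KL}(\rho_2|\nu).$$
The joint law $\rho$ descends in the Wasserstein metric while the weight $\Lambda$ ascends. Their long-time analysis of this game concerns the regime in which $\rho$ minimizes $E$ instantly.

We ask which couplings are limits of the flow itself. The answer is a weakening of Brenier's condition [4]. The optimal plan is given by the gradient of a convex function, and so is its inverse. The flow only guarantees that $\mathbb E[Y|X=x]$ and $\mathbb E[X|Y=y]$ are gradients. The potentials need not be convex, and the limit need not be given by a map.

The flow with fixed $\Lambda$ is due to Liu, Sun and Zha [14]. It is stated in [8, Lemma 3.1, Theorems 3.2 and 3.3] that $E(\cdot,\Lambda)$ is displacement convex and that all solutions converge to its minimizer. These statements fail, as we explain in Section 4, and we use no result of [8].

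Related descents with exact constraints include the Angenent–Haker–Tannenbaum flow [2] and orthogonal coupling dynamics [16]. Non-optimal stationary maps are known for such dynamics [7, 16], while versions with diffusion converge to entropic plans [5, 7]. We know of no earlier description of the set of limits for a flow of this kind without diffusion.

If $y$ is read as a species label, the motion in $x$ is a cross-diffusion system with a common pressure and different drifts. For two species on the line, Carrillo, Jüngel, Skrzeczkowski and Yao [6] and Elbar and Parker [12] recently proved non-uniqueness from segregated data, by comparing a segregated solution with a mixing one. Our data are smooth and positive, and we prescribe the limit of the solution.

Our method goes back to Nash [15]. We take the subsolution framework, the Baire argument and a partition of unity in velocity space from De Lellis and Székelyhidi [10, 11]. The closest constructions are those for the incompressible porous media equation [9, 13, 17]. In particular, we use one-dimensional waves as Isett and Vicol do [13], and our subsolution inequality resembles Székelyhidi's [17]. Here the waves must also have five further properties:

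- They act on a continuum of species.
- They can be added in either variable.
- They leave the data of the other variable unchanged.
- They preserve the equation for $\Lambda$ exactly.
- They eventually concentrate $\rho$ on a graph.

**Contributions:** We prove a necessary condition on the limits of all solutions (Theorem 3.1) and an approximation principle for general strongly log-concave marginals (Theorem 3.5). Our main result, Theorem 3.8, is the converse of Theorem 3.1 for Gaussian marginals that are generic or have one isotropic member. In the latter case, which includes the first experiment of [8], the set of limits is determined without exception (Corollary 4.1). For fixed $\Lambda$ and arbitrary smooth strongly log-concave marginals, we obtain solutions from smooth data that converge to a product measure (Theorem 3.9).

## 2 Problem Setup

### 2.1 Notation

Throughout, $d\ge2$. The space $\mathcal P_2$ carries the quadratic Wasserstein distance $\mathscr W$, and $\Gamma(\mu,\nu)$ is the set of couplings. We write $\mu_1=\mu$, $\mu_2=\nu$ and $\mu_i=e^{-V_i}$. In formulas indexed by $i$, the letter $x$ stands for the $i$-th variable. For $(X,Y)\sim\rho$ with marginals $\rho_i$, put
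$$m_1(x)=\mathbb E[Y|X=x],\quad m_2(y)=\mathbb E[X|Y=y],\quad g_i=\nabla\log\frac{\rho_i}{\mu_i},\quad I=\sum_i\int|g_i|^2d\rho_i .$$
The set of *gradient couplings* is
$$\mathcal G=\{\pi\in\Gamma(\mu,\nu): m_1\text{ and }m_2\text{ are distributional gradients}\}.$$
It is convex and contains $\mu\otimes\nu$. By Brenier's theorem, it also contains the optimal plan and the unique maximizer $\pi_{\max}$ of $c$ on $\Gamma(\mu,\nu)$.

We use two linear tools. Let $\eta_0$ be a smooth radial probability density supported in the open unit ball. Put $\eta_k=-\partial_k\eta_0$ and $x_0=y_0=1$, so that $\int x_k\eta_l=\delta_{kl}$ for $0\le k,l\le d$. Call $U=(U_l(x))_{l=0}^d$ and $W=(W_k(y))_{k=0}^d$ *compatible* if $\int x_kU_l=\int y_lW_k=:\ell_{kl}$. In that case
$$\mathsf L(U,W)=\sum_lU_l\otimes\eta_l+\sum_k\eta_k\otimes W_k-\sum_{k,l}\ell_{kl}\,\eta_k\otimes\eta_l$$
satisfies $\int y_l\mathsf L\,dy=U_l$ and $\int x_k\mathsf L\,dx=W_k$.

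The second tool is Bogovskiĭ's operator $\mathcal B$ [3]. If $f$ is smooth, has integral zero and is supported in a centred ball containing the unit ball, then $\mathcal Bf$ is a smooth field supported in that ball and $\nabla\cdot\mathcal Bf=f$. For each ball, $\mathcal B$ is bounded in $C^0$ and in $C^1$.

### 2.2 The Min-Max Flow

After rescaling time, the flow of [8] with timescale ratio $\beta>0$ is
$$\partial_t\rho+\nabla\cdot(\rho v)=0,\qquad v=\big(y-x-\Lambda g_1(x),\ x-y-\Lambda g_2(y)\big),\qquad\dot\Lambda=\beta K(\rho).\tag{2.1}$$
In these units, $\beta=0$ gives the flow with fixed weight.

**Definition 2.1 (Solution).** A solution consists of $\rho\in C([0,\infty);\mathcal P_2)$ and a locally absolutely continuous $\Lambda>0$ such that $K(\rho(0))<\infty$, $I\in L^1_{\rm loc}[0,\infty)$, and (2.1) holds in distributions.

The marginals of a solution satisfy
$$\partial_t\rho_i+\nabla\cdot(\rho_ib_i)=0,\qquad b_i:=m_i-x-\Lambda g_i.\tag{2.2}$$
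The flux $\rho_ib_i$ is linear in $\rho$. Suppose we add to $\rho$ a signed density $R$ with marginals $R_i$ and moments $H_1=\int yR\,dy$, $H_2=\int xR\,dx$. Then $\rho_ib_i$ changes by the field $j_i$ determined by
$$H_i=j_i+\mathcal T_iR_i,\qquad\mathcal T_iu:=xu+\Lambda(\nabla u+u\nabla V_i).\tag{2.3}$$

### 2.3 Subsolutions

If $\rho$ lies on the graph of an invertible map, then $v=(b_1,b_2)$. We therefore relax (2.1) around the velocity $b=(b_1,b_2)$.

Below, "large" and "compactly supported in space" are meant locally uniformly in $t>0$. A smooth function on $(0,\infty)\times\mathbb R^{2d}$ is *tame* if it is independent of $x$ for large $|x|$ and independent of $y$ for large $|y|$. Let $\mathcal A_i$ be the finite-dimensional space spanned by the affine vector fields and the fields $\nabla(q\,\partial_kV_i)$ with $q$ affine.

**Definition 2.2 (Subsolution).** Fix a positive $\Lambda\in C^1[0,\infty)$ that is smooth for $t>0$. A pair $(\rho,F)$ with $F=(F_1,F_2)$ is a *relaxed solution* if the following hold.

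1. We have $\rho\in C([0,\infty);\mathcal P_2)$ and $\dot\Lambda=\beta K$. The function $K$ is bounded on bounded intervals, and $I$ is locally bounded on $(0,\infty)$.
2. For $t>0$ the marginals are smooth and positive, with smooth means, and $\rho/(\rho_1\otimes\rho_2)$ is positive and tame. If $\beta>0$, then $g_i(t)\notin\mathcal A_i$ for all $t>0$.
3. The fields $F_i/\rho$ are tame, $F_1$ vanishes for large $|x|$, $F_2$ vanishes for large $|y|$, and
$$\partial_t\rho+\nabla\cdot(\rho b+F)=0,\qquad\int F_1\,dy=0,\qquad\int F_2\,dx=0.$$

Put $\gamma_1=\int F_1\cdot y\,dy$, $\gamma_2=\int F_2\cdot x\,dx$ and $\mathcal D(t)=\int\gamma_1+\int\gamma_2$. A relaxed solution is a *subsolution* if, for $t>0$ and $i=1,2$,
$$\mathcal D>0,\qquad 2^{12}d^5\,\rho_i\,|F_i/\rho|^2\le\gamma_i\quad\text{pointwise}.\tag{2.4}$$

Relaxed solutions also satisfy (2.2). We compare curves using
$$\mathsf d(\rho,\rho')=\sup_{t\ge0}e^t\,\mathscr W(\rho(t),\rho'(t))+\sum_i\sup_{t>0,\,x}\big|\log(\rho_i/\rho_i')\big|.$$

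## 3 Results

**Assumption 1 (Convexity).** The potentials $V_i$ are smooth and $\nabla^2V_i\succeq\lambda\,\mathrm I$ for some $\lambda>0$.

**Assumption 2 (Gaussian marginals).** Each $\mu_i$ is Gaussian with mean $\alpha_i$ and covariance $P_i^{-1}$. Either $P_1$ is a multiple of the identity, or $P_1P_2$ has $d$ distinct eigenvalues.

Assumption 1 is in force throughout. Assumption 2 is used only where stated.

### 3.1 Long-Time Behavior of Arbitrary Solutions

We use the chain rule for relative entropy [1, Sections 10.1.2 and 10.4]. If (2.2) holds with $b_i,g_i\in L^2(\rho_i\,dt)$, then $\mathrm{KL}(\rho_i|\mu_i)$ is absolutely continuous with derivative $\int b_i\cdot g_i\,d\rho_i$. Thus solutions and relaxed solutions satisfy
$$\dot K\le-\tfrac12\Lambda I+2c(\rho)/\Lambda,\tag{3.1}$$
and every solution satisfies the energy identity
$$\frac d{dt}E=-\int|v|^2d\rho+\beta K^2.\tag{3.2}$$
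Assumption 1 gives the logarithmic Sobolev inequality $I\ge2\lambda K$ and Talagrand's inequality $\lambda\sum_i\mathscr W(\rho_i,\mu_i)^2\le2K$.

**Theorem 3.1 (Limit points).** *Let $\beta>0$. Every solution is relatively compact in $\mathcal P_2$, and its limit points as $t\to\infty$ lie in $\mathcal G$. If $\rho(0)\in\Gamma(\mu,\nu)$ and $\Lambda(0)\ge1$, their cost is at most $c(\rho(0))+C/\Lambda(0)$, where $C$ depends only on $\mu,\nu$.*

*Proof.* By (3.2) and $K\le E/\Lambda$, the ratio $E/\Lambda$ is nonincreasing. Hence $K\le E(0)/\Lambda(0)$, and $c(\rho)$ is bounded by Talagrand's inequality. Now (3.1) gives $\dot K\le-\lambda\Lambda K+C/\Lambda$. Multiplying by $\beta K/\Lambda$ and using $\dot\Lambda\ge0$, we get
$$\lambda\beta K^2\le-\frac d{dt}\Big(\frac{\beta K^2}{2\Lambda}+\frac C\Lambda\Big).$$
So $K^2$ is integrable in time, and (3.2) gives both the cost bound and $\int_0^\infty\!\int|v|^2d\rho\,dt<\infty$. Since $\dot K$ is bounded above, $K\to0$. The marginals therefore converge in $\mathscr W$, which gives compactness.

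Let $\rho(t_n)\to\pi$ with $t_n\to\infty$. Moving each $t_n$ by at most one does not change the limit, so we may assume $\int|v|^2d\rho(t_n)\to0$. If $\xi\in C_c^\infty$ and $\nabla\cdot(\mu\xi)=0$, then $\int\xi\cdot g_1\,d\rho_1=0$. Testing the first component of $v$ against $\xi$ gives, in the limit, $\int\xi(x)\cdot(y-x)\,d\pi=0$. Thus $m_1-x$ annihilates all divergence-free test fields, and so it is a gradient. The same argument applies to $m_2$. ∎

### 3.2 From Subsolutions to Solutions

Fix $\beta\ge0$ and $\Lambda$. We first show that positivity of the single number $\mathcal D$ can be spread over space. Write $\|F\|=\sup|F|/\rho+\sum_i\|\gamma_i\|_{C^1}$, with norms taken in space.

**Lemma 3.2 (Redistribution).** *Let $(\rho,F)$ be a relaxed solution with $\mathcal D>0$. Let $\chi(t,\cdot)$ be a smooth family of compactly supported probability densities. Assume that $\chi$ is positive on a closed ball containing the unit ball, the $x$-support of $F_1$ and the $y$-support of $F_2$. Then there is a relaxed solution $(\rho,\hat F)$ with*
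$$\hat\gamma_i=\tfrac12\mathcal D\chi,\qquad|\hat F_1|\le L\|F\|\chi(x)\rho,\qquad|\hat F_2|\le L\|F\|\chi(y)\rho.$$
*It is a subsolution if $L'\|F\|^2\le\mathcal D$. At each time, $L$ and $L'$ depend only on $\chi$, the ball, a lower bound for $\rho$ on $(\operatorname{supp}\chi)^2$, and upper bounds for $\rho_i$ on $\operatorname{supp}\chi$.*

*Proof.* The functions $u_1=\frac12\mathcal D\chi-\gamma_1$ and $u_2=\gamma_2-\frac12\mathcal D\chi$ have the same integral $\bar u$. Put
$$\Psi=\tfrac1d\,(u_1\otimes\eta_0+\eta_0\otimes u_2-\bar u\,\eta_0\otimes\eta_0),\qquad\hat F=F+(-\nabla_y\Psi,\nabla_x\Psi).$$
The added field is divergence free and preserves the zero integrals of the $F_i$. Integration by parts gives $\hat\gamma_1=\gamma_1+u_1$ and $\hat\gamma_2=\gamma_2-u_2$. The bounds follow from the formula, and they imply (2.4) when $\|F\|^2/\mathcal D$ is small. ∎

Let $\mathcal X_1$ be the space of functions $f_\infty(t,x)\rho_2(t,y)+f_c(t,x,y)$ whose two components are smooth and compactly supported, with $t>0$ on their supports. Define $\mathcal X_2$ symmetrically. These spaces are unchanged if the marginals are modified on compact sets. By (2.2), the operator $f\mapsto\partial_tf+\nabla_y\cdot(fb_2)$ preserves $\mathcal X_1$.

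Call a centred open ball of radius greater than one *admissible* at time $t$ if, for each $i$, a basis of $\mathcal A_i$, together with $g_i(t)$ when $\beta>0$, is linearly independent on it. Large balls are admissible, locally uniformly in $t>0$. Independence can be checked against finitely many test fields. Hence admissibility on a compact time interval persists under small changes in $\mathsf d$.

Finally, put
$$\mathcal N_T(\rho)=\sum_i\int_0^T\!\!\int|m_i|^2d\rho_i\,dt.$$

**Lemma 3.3 (One wave).** *Let $(\rho,F)$ be a relaxed solution and $e$ a unit vector. Let $A\in\mathcal X_1$ satisfy $\int A\,dy=0$ and $|A|\le\rho/2$. Suppose $A$ is supported in $\mathsf J\times\mathsf B\times\mathbb R^d$, where $\mathsf B$ is admissible on the compact interval $\mathsf J\subset(0,\infty)$. Put*
$$B=\int yA\,dy,\qquad w=\frac{B-(B\cdot e)e}{\rho_1}.$$
*For all $\delta,T>0$ there is a relaxed solution $(\rho',F')$, equal to $(\rho,F)$ for $t\notin\mathsf J$, such that*
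$$\mathsf d(\rho,\rho')\le\delta,\qquad|\rho'-\rho|\le\sqrt2|A|+\delta\rho,$$
$$\big|F_1'-F_1+\tfrac12Aw\big|\le\delta\rho\,\mathbf 1_{\mathsf B}(x),\qquad F_2'=F_2,$$
$$\mathcal N_T(\rho')\ge\mathcal N_T(\rho)+\frac12\int_0^T\!\!\int\frac{|B|^2}{\rho_1}-\delta.$$
*The same holds with the two variables exchanged.*

*Proof.* **Step 1: the profile.** Choose $\zeta\in C_c^\infty(-1,1)$ with $\sum_{l\in\mathbb Z}\zeta(\cdot-l)^2=1$, and fix $N\ge2/\delta$. For a large frequency $k$, let $k_l=k$ for even $l$ and $k_l=2k$ for odd $l$. Define
$$\zeta_l=\zeta(Ne\cdot b_1-l),\qquad\theta_l=k_l\,(e\cdot x-lt/N),\qquad h=\sum_l\zeta_l\sin\theta_l.$$
Then $|h|\le\sqrt2$, and only finitely many $l$ matter on the support of $A$.

Let $\mathcal W_n$ denote any finite sum of terms $k^{-n'}a\exp(\mathrm ik(\varkappa e\cdot x-\omega t))$ with $n'\ge n$ and $\varkappa\ne0$. Here $a,\varkappa,\omega$ are independent of $k$, and $a$ belongs to $\mathcal X_1$ or is a test function of $(t,x)$. Let $\mathsf n$ denote any term with fixed support whose components tend to zero in $C^1$ as $k\to\infty$.

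The $x$-integral of a $\mathcal W_n$ against a smooth function is $O(k^{-\infty})$ with all derivatives. Since $k_l\ne k_{l+1}$, both $Ah$ and $A(h^2-\frac12)$ are of type $\mathcal W_0$.

**Step 2: the marginal.** Put
$$\xi=-\frac{(B\cdot e)e}\Lambda\sum_l\frac{\zeta_l\sin\theta_l}{k_l^2},\qquad\Omega=-(B\otimes e-e\otimes B)\sum_l\frac{\zeta_l\cos\theta_l}{k_l}.$$
Subtract $O(k^{-\infty})$ multiples of fixed test fields supported in $\mathsf B$ so that, at each time, $\xi$ is orthogonal to $\mathcal A_1$ in $L^2(dx)$ and $\int\Omega\,dx=0$. We keep $\Omega$ antisymmetric.

**Step 3: the weight.** Skip this step if $\beta=0$. Otherwise, admissibility provides a smooth field $\xi^0$ supported in $\mathsf B$, orthogonal to $\mathcal A_1$, with $\int\xi^0\cdot g_1\,dx=1$ on $\mathsf J$. With $u=\nabla\cdot\xi$, let
$$\Phi_k(t,\tau)=\mathrm{KL}(\rho_1+\tau\nabla\cdot\xi^0+u\,|\,\mu)-\mathrm{KL}(\rho_1|\mu),$$
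and let $\Phi_\infty$ be the same expression without $u$.

For small $|\tau|$ we have $\Phi_k\to\Phi_\infty$ in $C^2$. To see this, expand the integrand in $u$.

- The linear term contributes $O(k^{-\infty})$.
- Each product of waves in $u^2$ either oscillates in $x$ or does not oscillate at all, because $\zeta_l\zeta_{l'}=0$ for $|l-l'|>1$. The quadratic term therefore contributes $O(k^{-2})$ in $C^2$.
- The cubic remainder is $O(k^{-1})$ in $C^2$, because $\partial_t^nu=O(k^{n-1})$.

Since $\Phi_\infty(t,0)=0$ and $\partial_\tau\Phi_\infty(t,0)=-1$, the equation $\Phi_k=0$ has a unique small solution $\tau_k(t)$. It is smooth, tends to zero in $C^2$, and vanishes whenever $\xi(t)=0$. Replace $\xi$ by $\xi+\tau_k\xi^0$.

**Step 4: the density.** Put $R_1=\nabla\cdot\xi$, $j=-\partial_t\xi+\nabla\cdot\Omega$ and $H=j+\mathcal T_1R_1$, with the divergence of $\Omega$ taken in its second index. Then $\partial_tR_1+\nabla\cdot j=0$, and
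$$R_1=\mathcal W_1+\mathsf n,\qquad j=\rho_1wh+\mathcal W_1+\mathsf n,\qquad H=Bh+\mathcal W_1+\mathsf n.$$
By the definition of $\mathcal A_1$, both $R_1$ and $H$ are orthogonal to affine functions. Hence $U=(R_1,H-Bh)$ and $W_n=-\int x_nAh\,dx$ are compatible. Set
$$R=Ah+\mathsf L(U,W)=Ah+\mathcal W_1+\mathsf n,\qquad\rho'=\rho+R.$$
Then $\int R\,dy=R_1$ and $\int yR\,dy=H$, while $\int R\,dx$ and $\int xR\,dx$ vanish. So $\rho_2,m_2,b_2$ are unchanged, as is $K$ when $\beta>0$. Also
$$\rho_1'b_1'=\rho_1b_1+j,\qquad b_1'=b_1+wh+o(1),\qquad m_1'=m_1+Bh/\rho_1+o(1).$$
These formulas give the bounds on $|\rho'-\rho|$ and $\mathcal N_T$. Moreover $R\rightharpoonup0$ uniformly in time, $|R|<\rho$ for large $k$, and $R_1\to0$ uniformly. Hence $\mathsf d(\rho,\rho')\to0$.

**Step 5: the flux.** Define
$$J=(Ab_1+\rho w)h+Aw\big(h^2-\tfrac12\big)+Ae\sum_l\Big(\frac lN-e\cdot b_1\Big)\zeta_l\sin\theta_l+(j-\rho_1wh)\,\eta_0(y),$$
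$$f=\partial_tR+\nabla_x\cdot J+\nabla_y\cdot(Rb_2)\in\mathcal X_1.$$
Since $\int J\,dy=j$, both marginals of $f$ vanish. The terms of order $k$ in $f$ cancel: those containing $w$ vanish because $w\cdot e=0$, and the others sum to zero. Thus $f=\mathcal W_0+o(1)$.

Up to $O(1/k)$, each term of a $\mathcal W_0$ is the $x$-divergence of a field of size $O(1/k)$. Applying $\mathcal B$ in $x$ to what remains, we write $f=\nabla_x\cdot G$, where $G$ is supported in $\mathsf B$ in the $x$ variable and $|G|=o(1)\rho$. After subtracting the $x$-divergence-free field $\eta_0(y)\int G\,dy$, we may assume $\int G\,dy=0$. Put
$$F_1'=F_1+\rho b_1+J-G-\rho'b_1',\qquad F_2'=F_2.$$
The relaxed equation holds, and $\int F_1'\,dy=0$. Finally,
$$\rho'b_1'=\rho b_1+(Ab_1+\rho w)h+Awh^2+o(1)\rho,$$
so $|F_1'-F_1+\frac12Aw|\le\sqrt2|A|/N+o(1)\rho$. Take $k$ large. ∎

A wave with $e$ parallel to $B$ increases $\mathcal N_T$ and produces no flux. The other waves are used to shrink $F$, which restores (2.4).

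**Proposition 3.4 (One stage).** *Let $(\rho,F)$ be a subsolution. Let $A^*\in\mathcal X_1$ satisfy $\int A^*dy=0$ and $|A^*|\le\rho/(16d)$, and put $B^*=\int yA^*dy$. For all $\delta,T>0$ there is a subsolution $(\rho',F')$ with $\rho'(0)=\rho(0)$, $\mathsf d(\rho,\rho')\le\delta$ and*
$$\mathcal N_T(\rho')\ge\mathcal N_T(\rho)+\frac12\int_0^T\!\!\int\frac{|B^*|^2}{\rho_1}-\delta.$$
*The same holds with the two variables exchanged.*

*Proof.* **Step 1: tolerances.** Choose a continuous radius $\varrho(t)$ whose ball is admissible and contains the $x$-supports of $F_1,A^*$ and the $y$-support of $F_2$. Apply Lemma 3.2 with $\chi>0$ on the closed ball of radius $\varrho+1$.

There are smooth positive functions $\vartheta(t)<1$ and $\delta_0(t)$ with the following property. Suppose $\rho/2\le\rho'\le2\rho$, and suppose $|Z_i|\le\delta_0\rho$, where $Z_i$ vanishes when the $i$-th variable lies outside that ball. Then $(\rho',\vartheta\hat F+Z)$ satisfies (2.4). Indeed, for $\delta_0\ll\vartheta$ the right side of the pointwise inequality is at least $\vartheta\mathcal D\chi/4$, while the left side is at most $C(t)\vartheta^2\chi^2$.

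The field $\vartheta(\hat F-F)$ is divergence free. It therefore suffices to remove $(1-\vartheta)F$ by waves, up to an error of this size.

**Step 2: amplitudes.** Take a smooth locally finite partition of unity $\sum_n\psi_n(t,x)^2=1$ on $(0,\infty)\times\mathbb R^d$ with multiplicity at most $d+2\le2d$. It can be made as fine as needed, locally in time.

Leave $F_1$ alone on patches where $|F_1|\le\delta_0\rho/4$ throughout. Every other patch contains a point where (2.4) bounds $\gamma_1$ below, independently of the partition. Put $\Xi=\int F_1\otimes y\,dy$, so that $\operatorname{tr}\Xi=\gamma_1$. At that point, choose an orthonormal basis whose elements $u$ all satisfy $u\cdot\Xi u=\gamma_1/d$. On a fine enough patch, $u\cdot\Xi u\ge\gamma_1/(2d)>0$.

Since $d\ge2$, for each $u$ there is a unit vector $e\perp u$ with $\Xi^{\mathsf T}u\in\operatorname{span}(u,e)$ at the chosen point. Use this direction and the amplitude
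$$A=\psi_n\,(F_1\cdot u)\Big(\frac{2(1-\vartheta)\rho_1}{u\cdot\Xi u}\Big)^{1/2}.$$
By (2.4), $|A|\le\rho/(32d^2)$. Moreover,
$$\tfrac12Aw=(1-\vartheta)\psi_n^2\,(F_1\cdot u)\,\frac{(\mathrm I-e\otimes e)\,\Xi^{\mathsf T}u}{u\cdot\Xi u}.$$
The last factor equals $u$ at the chosen point. For a fine partition, these fluxes therefore sum to $(1-\vartheta)F_1$ up to $\delta_0\rho/2$. Treat $F_2$ in the same way.

Add also the amplitudes $\psi_nA^*$, each with $e$ parallel to the value of $B^*$ at a point of its patch. Their total flux is at most $\delta_0\rho/4$ for a fine partition, and their gains in $\mathcal N_T$ sum to the required amount.

**Step 3: adding the waves.** All amplitudes together satisfy $\sum|A|\le\rho/4$, and only finitely many meet any compact subinterval of $(0,\infty)$. Apply Lemma 3.3 to them successively, using balls with radii between $\varrho$ and $\varrho+1$.

Choose the tolerances summable and sufficiently small. Then the densities stay between $\rho/2$ and $2\rho$, and the balls stay admissible. The additional flux errors, including those from the changes of $\rho_i$ in $w$, total at most $\delta_0\rho/4$. The resulting curve is smooth for $t>0$, and it is continuous at $t=0$ by convergence in $\mathsf d$. Step 1 completes the proof. ∎

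**Theorem 3.5 (Approximation by solutions).** *For every subsolution $\tilde\rho$ and every $\delta>0$, there are uncountably many solutions $\rho$ of (2.1) with the same weight $\Lambda$, with $\rho(0)=\tilde\rho(0)$ and $\mathsf d(\rho,\tilde\rho)<\delta$. For almost every $t$, they satisfy $y=m_1(x)$ and $x=m_2(y)$ for $\rho(t)$-almost every $(x,y)$.*

*Proof.* Consider the subsolutions with weight $\Lambda$ and datum $\tilde\rho(0)$ at finite distance from $\tilde\rho$. Their $\mathsf d$-closure $\mathcal Z$ in $C([0,\infty);\mathcal P_2)$ is complete. By Proposition 3.4, it has no isolated points. Define
$$\mathcal I_T(\rho)=\inf_{\phi_1,\phi_2\in C_b}\int_0^T\!\!\int\big(|y-\phi_1(t,x)|+|x-\phi_2(t,y)|\big)\,d\rho\,dt.$$
This is upper semicontinuous on $\mathcal Z$. The same integral with $\phi_i=m_i$ lies between $\mathcal I_T$ and $2\mathcal I_T$.

Take any nonempty bounded open subset of $\mathcal Z$. On it, $\mathcal N_T$ is bounded by the second moments. Choose a subsolution in this set whose $\mathcal N_T$ is within $\delta'$ of the supremum over such subsolutions. For a test function $a(t,x,y)$ with $|a|\le1$, apply Proposition 3.4 to
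$$A^*=\frac{\rho\,(a-\mathbb E[a|X=x])}{32d}.$$
Near-maximality gives $\int_0^T\!\int|B^*|^2/\rho_1\le2\delta'$, and hence
$$\Big|\int_0^T\!\!\int a\,(y-m_1)\,d\rho\,dt\Big|\le32d\sqrt{2T\delta'}.$$
Taking the supremum over $a$ and exchanging the variables, we get $\mathcal I_T\le C\sqrt{T\delta'}$. So each open set $\{\mathcal I_n<1/n\}$ is dense. By Baire's theorem, their intersection meets every ball in an uncountable set.

Let $\rho$ lie in this intersection. It has the stated graph property, and it remains to verify (2.1). Take subsolutions $(\rho^n,F^n)$ converging to $\rho$. Uniform convergence of $\log(\rho_i^n/\rho_i)$ gives $K(\rho^n)\to K(\rho)$, so $\dot\Lambda=\beta K(\rho)$. By (3.1), the $g_i^n$ are bounded in $L^2(\rho_i\,dt)$ on $(0,T)$. They therefore converge weakly to $g_i$, and $I\in L^1(0,T)$.

Since $\gamma_1=\int F_1\cdot(y-m_1)\,dy$, inequality (2.4) implies
$$\int|F_1^n|\,dy\le\int|y-m_1^n|\,\rho^n\,dy.$$
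The same holds for $F_2^n$. As $\mathcal I_T(\rho^n)\to0$, the difference between $\rho^nb^n+F^n$ and $\rho^nv^n$ tends to zero in $L^1$ on $(0,T)$.

Finally, consider $\int\!\!\int\varphi(t,x,y)\cdot g_1^n\,d\rho^n\,dt$ for a test field $\varphi$. Replacing $y$ by $\phi_1(t,x)$ changes it by at most
$$C\Big(\int_0^T\!\!\int|y-\phi_1|\,d\rho^n\,dt\Big)^{1/2}.$$
The limit of this error can be made arbitrarily small, and the same bound holds for $\rho$. After the replacement, the integral converges by weak convergence of $g_1^n$. The term with $g_2^n$ is treated identically. ∎

### 3.3 Prescribing the Limit

By Theorem 3.5, it is enough to construct a subsolution with the desired limit. We obtain one by perturbing a curve of product measures.

**Lemma 3.6 (Perturbed products).** *Let $\bar\rho=\bar\rho_1\otimes\bar\rho_2$ be smooth and positive, with smooth means $a_i$, and suppose it satisfies (2.2) with velocities $\bar b_i$. Let $R$ be smooth and compactly supported in space, with $\rho=\bar\rho+R$ a positive probability density. In the notation of (2.3), assume $\partial_tR_i+\nabla\cdot j_i=0$. Put*
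$$J_1=j_1(x)\eta_0(y)-\mathcal B_x\partial_t(R-R_1\otimes\eta_0-\eta_0\otimes R_2),\qquad J_2=\eta_0(x)j_2(y),$$
$$F_i=J_i-Rb_i-\bar\rho\,(b_i-\bar b_i).$$
*Then $\rho/(\rho_1\otimes\rho_2)$ is tame, condition 3 of Definition 2.2 holds, and, with $S=\iint x\otimes y\,R$,*
$$\mathcal D=\operatorname{tr}\dot S-\sum_i\int\big(a_{3-i}\cdot j_i+b_i\cdot(H_i-a_{3-i}R_i)\big).\tag{3.3}$$

*Proof.* The argument of $\mathcal B_x$ has zero marginals. Hence $\partial_tR+\nabla\cdot J=0$, and $J_i$ integrates to $j_i$ in the other variable. The claims follow from $\rho b+F=\bar\rho\bar b+J$ and $\bar\rho_i(b_i-\bar b_i)=j_i-R_ib_i$. ∎

Under Assumption 2, call a coupling $\mu\otimes\nu+r$ *regular* if it is positive, $r\in C_c^\infty$, and
$$\int yr\,dy=\mu\nabla f_1,\qquad\int xr\,dx=\nu\nabla f_2,$$
where $f_i\in C_c^\infty$, $\int f_i\,d\mu_i=0$ and $\Delta f_i(\alpha_i)>0$. The last condition serves only to keep $f_i$ nontrivial near $\alpha_i$. Regular couplings form a convex subset of $\mathcal G$.

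**Lemma 3.7 (Density).** *Under Assumption 2, regular couplings are $\mathscr W$-dense in $\mathcal G$.*

*Proof.* Translate so that $\alpha_i=0$, and write $\langle x\rangle=(1+|x|^2)^{1/2}$. Let $(X,Y)\sim\pi\in\mathcal G$ with $m_i=\nabla\phi_i$. By the Poincaré inequality, $\phi_i\in L^2(\mu_i)$, and we take $\int\phi_i\,d\mu_i=0$.

**Step 1: smoothing.** Replace $(X,Y)$ by $\kappa(X,Y)+\sqrt{1-\kappa^2}\,(X',Y')$, where $(X',Y')\sim\mu\otimes\nu$ is independent and $\kappa<1$ is close to $1$. This replaces $\phi_1$ by $\mathbb E\,\phi_1(\kappa x+\sqrt{1-\kappa^2}X')$, and similarly $\phi_2$, so it preserves $\mathcal G$.

We may thus assume that $\pi$ and $\phi_i$ are smooth and that $\pi(x,y)\le C\min(\mu(x),\nu(y))$. Then $\mathbb E[e^{\lambda|Y|^2/4}|X=x]\le C/\mu(x)$. Jensen's inequality gives
$$\mathbb E[|Y|^2|X=x]\le C\langle x\rangle^2,\qquad|\phi_1|\le C\langle x\rangle^2,$$
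and the symmetric bounds.

**Step 2: truncation.** Let $\chi(x)=\chi_0(n^{-1}\log\langle x\rangle)$, where the smooth cutoff $\chi_0\in[0,1]$ equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Let $n\to\infty$, and put
$$\tilde r=\chi(x)\chi(y)(\pi-\mu\otimes\nu),\qquad r=\tilde r-\tilde r_1\otimes\eta_0-\eta_0\otimes\tilde r_2+\Big(\iint\tilde r\Big)\eta_0\otimes\eta_0.$$
Then $r$ has zero marginals and converges to $\pi-\mu\otimes\nu$ in $L^1$ with quadratic weight. Since $\tilde r_i\le o(1)\mu_i$,
$$r\ge-(1+o(1))\,\mu\otimes\nu.\tag{3.4}$$
The cutoff satisfies
$$|\nabla\chi(x)|\le\frac C{n\langle x\rangle},\qquad|y|\,|\chi(y)-\chi(x)|\le\frac Cn\Big(\langle x\rangle+\frac{\langle y\rangle^2}{\langle x\rangle}\Big).$$
Together with Step 1, this gives $\mu^{-1}\int yr\,dy=\nabla(\chi^2\phi_1)+o(1)\langle x\rangle$, uniformly in $x$.

Obtain $f_i$ by adding to $\chi^2\phi_i$ a function supported in the unit ball and tending to zero in $C^1$. Choose it so that $\Delta f_i(0)>0$ and $f_i-\phi_i$ is orthogonal in $L^2(\mu_i)$ to polynomials of degree at most two. The errors
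$$e_1=\nabla f_1-\mu^{-1}\!\int yr\,dy,\qquad e_2=\nabla f_2-\nu^{-1}\!\int xr\,dx$$
are smooth and compactly supported. Gaussian integration by parts gives $\int e_i\,d\mu_i=0$ and
$$\int x\otimes e_1\,d\mu=\int e_2\otimes y\,d\nu=:\ell=o(1).$$
Add $\sum_{k,l\ge1}\ell_{kl}\eta_k\otimes\eta_l$ to $r$. Now each $e_i$ is orthogonal to affine functions, and $|e_i|\le\delta_n\langle x\rangle$ with $0<\delta_n\to0$.

**Step 3: correction.** For a small fixed $c_0>0$, put
$$q(x,y)=\frac{\delta_n}{c_0}\,\mu(x)\Big[\eta_0\Big(y-\frac{c_0}{\delta_n}e_1(x)\Big)-\eta_0(y)\Big].$$
This function is compactly supported, and
$$\int q\,dy=0,\qquad\int yq\,dy=\mu e_1,\qquad q\ge-C\delta_n\,\mu\otimes\nu.$$
On its support $|y|\le1+c_0\langle x\rangle$. For $c_0$ small, the Gaussian tails therefore give $\int\langle x\rangle|q|\,dx\le C\delta_n\nu(y)$.

Add $q-\sum_{k=0}^d\eta_k\otimes\int x_kq\,dx$ to $r$. Because $e_1$ is orthogonal to affine functions, this removes $e_1$ without changing the marginals or $e_2$. It also preserves (3.4) and the $L^1$ convergence. Remove $e_2$ in the same way, and multiply $r$ by a factor $1-o(1)$ to obtain positivity. The marginals are fixed, so $L^1$ convergence implies convergence in $\mathscr W$. ∎

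**Theorem 3.8 (Prescribed limits).** *Let Assumption 2 hold, and let $\beta>0$ and $\pi\in\mathcal G$.*

*(a) If $c(\pi)<c(\mu\otimes\nu)$, then for every $\Lambda_0>0$, uncountably many solutions with $\rho(0)=\mu\otimes\nu$ and $\Lambda(0)=\Lambda_0$ converge to $\pi$ in $\mathscr W$.*

*(b) If $\pi\ne\pi_{\max}$, then uncountably many solutions with a common smooth positive initial datum converge to $\pi$ in $\mathscr W$.*

The threshold in (a) cannot be raised. By Theorem 3.1, a coupling with $c(\pi)>c(\mu\otimes\nu)$ is unreachable from $\mu\otimes\nu$ when $\Lambda_0$ is large.

*Proof.* We follow a path of decreasing cost in $\mathcal G$, slowly enough that $\|F\|^2$ is negligible compared with $\mathcal D$.

**Step 1: the path.** Let $\pi_0=\mu\otimes\nu$ in case (a), and $\pi_0=\pi_{\max}$ in case (b). Apply Lemma 3.7 to $(1-2^{-n})\pi+2^{-n}\pi_0$. This gives regular couplings converging to $\pi$, with strictly decreasing costs below $c(\pi_0)$. Join them by segments and smooth the corners.

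We obtain a smooth path $\pi^s=\mu\otimes\nu+r^s\to\pi$, with potentials $f_i^s$ and locally bounded supports, such that
$$S^s:=\iint x\otimes y\,r^s\quad\text{satisfies}\quad\operatorname{tr}\partial_sS^s>0.$$
In case (b), we take $s\ge1$. In case (a), we add a first segment from $\mu\otimes\nu$ and take $s\ge0$, with $r^s=sr^1$ for $s\le1$.

Put $M_i^s=\int x\otimes x\,f_i^s\,d\mu_i$. Gaussian integration by parts gives
$$\int xf_i^s\,d\mu_i=0,\qquad S^s=M_1^sP_1,\qquad(S^s)^{\mathsf T}=M_2^sP_2.\tag{3.5}$$

Write $\varepsilon=1/\Lambda$ and $Q_i=P_i+\varepsilon\mathrm I$. Consider the space of matrices $S$ for which $SQ_1^{-1}$ and $S^{\mathsf T}Q_2^{-1}$ are symmetric. Equivalently, $Q_1^{1/2}SQ_1^{-1/2}$ is symmetric and commutes with $Q_1^{1/2}Q_2Q_1^{1/2}$. By Assumption 2, this space has constant dimension for small $\varepsilon\ge0$.

The orthogonal projection $\Pi_\varepsilon$ onto this space is therefore smooth for small $\varepsilon$, and $\Pi_0S^s=S^s$ by (3.5). Extend $\Pi_\varepsilon$ smoothly to all $\varepsilon\geq0$, keeping it close to $\Pi_0$. In case (a), we can then assume $\operatorname{tr}\Pi_\varepsilon S^1\ge\kappa>0$.

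**Step 2: the ansatz.** Choose linear maps $\Theta_i$ from symmetric matrices to test functions vanishing near $\alpha_i$, such that the moments of $\Theta_iM$ of orders $0,1,2$ are $0,0,M$. Given $s(t)$, let $\bar\rho_i$ be Gaussian with mean $a_i$ and covariance $\Sigma_i$, and put
$$R_i=\varepsilon\mu_if_i^s+\Theta_i(M_i-\varepsilon M_i^s),\qquad S=\Pi_\varepsilon S^s,$$
$$Z_1=S-\Lambda M_1Q_1,\qquad Z_2=S^{\mathsf T}-\Lambda M_2Q_2.$$
Determine the parameters by the finite-dimensional system
$$\begin{aligned}\dot a_i&=a_{3-i}-a_i-\Lambda P_i(a_i-\alpha_i),&\dot\Sigma_i&=\Lambda(2\mathrm I-Q_i\Sigma_i-\Sigma_iQ_i),\\ \dot M_i&=Z_i+Z_i^{\mathsf T},&\dot\Lambda&=\beta\sum_i\mathrm{KL}(\bar\rho_i+R_i|\mu_i).\end{aligned}\tag{3.6}$$
The first line says that $\bar\rho=\bar\rho_1\otimes\bar\rho_2$ satisfies (2.2), with
$$\bar b_i=\dot a_i-\Lambda(Q_i-\Sigma_i^{-1})(x-a_i).$$

The moments of $R_i$ are $0,0,M_i$. Put $j_i=-\mathcal B\partial_tR_i+\Omega_i\nabla\eta_0$, with the antisymmetric matrix $\Omega_i$ chosen so that $\int x\otimes j_i=Z_i$. This is possible because (3.6) already gives equality of the symmetric parts. Also $\int j_i=0$.

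The fields $H_i=j_i+\mathcal T_iR_i$ then satisfy $\int H_i=0$ and $\int x\otimes H_1=\int H_2\otimes y=S$. We may thus define
$$R=r^s+\mathsf L\big((R_1,H_1-\mu\nabla f_1^s),\,(R_2,H_2-\nu\nabla f_2^s)\big),\qquad\rho=\bar\rho+R.$$

For $s>0$, the function $R_i$ is not identically zero near $\alpha_i$. Hence $\rho_i$, which equals $\bar\rho_i$ outside a ball, is not analytic. Since $\mathcal A_i$ consists of affine fields, $g_i\notin\mathcal A_i$. As long as $\rho>0$, Lemma 3.6 therefore gives a relaxed solution. It remains to arrange positivity, global existence and the condition of Lemma 3.2, with $\chi$ chosen to depend smoothly on $s$.

**Step 3: large times.** Let $p=(a_1,a_2,\Sigma_1,\Sigma_2)$, and let $p^*(\varepsilon)$ be its equilibrium for frozen $\varepsilon$. The equilibrium covariances are $Q_i^{-1}$, and $p^*(0)$ gives $\mu,\nu$. For small $\varepsilon$, the matrices $M_1^*=\varepsilon SQ_1^{-1}$ and $M_2^*=\varepsilon S^{\mathsf T}Q_2^{-1}$ are symmetric, and $Z_i=-\Lambda(M_i-M_i^*)Q_i$. For both $z=p$ and $z=M$, (3.6) yields
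$$\frac d{dt}|z-z^*|\le-\lambda\Lambda|z-z^*|+|\dot z^*|.\tag{3.7}$$

Fix $N\ge3$ and put $\sigma=\min(s,1)$. Suppose $s(T)\le1$ and, for $t\ge T$,
$$\sigma t^{-1.25}\le\dot s\le2N\sigma/t,\qquad|\ddot s|\le N^2\sigma/t.\tag{3.8}$$
The finitely many implied constants in this step are locally bounded functions of $s$, independent of $T$ and of the choice of $s(t)$. Since $t^{-1.25}$ is integrable, (3.8) allows $s$ to stay below $2$ as long as we wish, and then to diverge arbitrarily slowly. We take $T$ large and let $s\to\infty$ so slowly that these constants are at most $t^{0.001}$.

We claim that the following bounds persist if they hold at time $T$:
$$t^{0.32}<\Lambda<t^{0.35},\qquad|p-p^*|<\varepsilon t^{-1.27},\qquad|M-M^*|<\sigma\varepsilon t^{-1.27}.\tag{3.9}$$
While they hold, $|p-p^*(0)|\asymp\varepsilon$ and $R_i=O(\sigma\varepsilon)$. So $\rho_i>0$ and $K\lesssim\varepsilon^2$. Pinsker's inequality, with the $L^1$ distance measured on a ball outside the support of $R_1$, gives $K\gtrsim\varepsilon^2$. Hence
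$$\frac d{dt}\Lambda^3\asymp1,\qquad|\dot\varepsilon|+|\dot p^*|\lesssim t^{-1.28},\qquad|\dot M^*|\lesssim\sigma t^{-1.28}.$$
The first estimate prevents $\Lambda$ from reaching either of its bounds. If one of the other inequalities in (3.9) became an equality, (3.7) would bound the logarithmic derivative of the ratio of its two sides by
$$-\lambda\Lambda+O(\Lambda t^{-0.01})+\dot\Lambda/\Lambda+1.27/t<0.$$
This proves the claim.

The following estimates hold in every fixed spatial $C^n$ norm on the relevant compact sets. By (3.5) and (3.9), $M_i-\varepsilon M_i^s=O(\sigma\varepsilon^2)$. The definitions then give
$$\bar b_i,\ b_i,\ \dot p=O(t^{-1.27}),\qquad Z_i,\ \partial_tR_i,\ j_i,\ b_i-\bar b_i=O(\sigma t^{-1.27}),\qquad R-r^s=O(\sigma\varepsilon).$$
In particular, $\rho$ is positive, $\rho\ge\pi^s/2$ on these sets, and $\mathscr W(\rho(t),\pi^{s(t)})\to0$.

Next, $\dot K=O(t^{-1.27})$, so $\ddot\varepsilon=O(t^{-1.27})$. Differentiating the definitions once more and using $\Lambda<t^{0.35}$, we find
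$$\dot Z_i,\ \partial_t^2R_i,\ \partial_t(\Lambda R_i),\ \partial_tR=O(\sigma t^{-0.92}).$$
Lemma 3.6 now gives
$$\|F\|^2\lesssim\sigma t^{-1.84},\qquad\mathcal D=\dot s\operatorname{tr}(\Pi_\varepsilon\partial_sS^s)+O(\sigma t^{-1.27})\gtrsim\sigma t^{-1.25}.$$
The condition of Lemma 3.2 therefore holds for all $t\ge T$.

For (b), start at time $T$ with $s=1$, $\Lambda=T^{1/3}$, $p=p^*$ and $M=M^*$. Shift time and apply Theorem 3.5.

**Step 4: initial times in case (a).** Start (3.6) from $p=p^*(0)$, $M=0$ and $\Lambda=\Lambda_0$. Take $s=\delta t^N$ until $s=1$, and then continue as in Step 3. We choose $N$, $T$ and $\delta$, in this order.

First let $\delta=0$. The linear equations in (3.6) keep the means bounded and the covariances bounded above and below, so $K$ is bounded. If $\Lambda$ were bounded, $p$ would converge to $p^*(\varepsilon_\infty)\ne p^*(0)$, contradicting $\dot\Lambda=\beta K$. Hence $\varepsilon\to0$ and $|\dot\varepsilon|\le C\varepsilon^2$.

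Now (3.7) gives $|p-p^*|=O(\varepsilon^3)$. Thus $K\asymp\varepsilon^2$, $\Lambda\asymp t^{1/3}$ and $|\dot\varepsilon|\asymp t^{-4/3}$. A second use of (3.7) gives $|p-p^*|=O(\varepsilon t^{-4/3})$. In particular,
$$\sup_{t>0}\ t\Big(|\dot\varepsilon|+\sum_i|\nabla\bar b_i|\Big)<\infty.\tag{3.10}$$

As $\delta\to0$, the variables $(p,\Lambda,M/\delta)$ converge smoothly on each $[0,T]$. On that interval,
$$R_i=O(\delta t^N),\qquad j_i,\ H_i,\ R=O(\delta t^{N-1}),\qquad\|F\|=O(\delta t^{N-2}).$$
So $\rho(0)=\mu\otimes\nu$, and $\rho>0$ for small $\delta$. Since $\bar b_i$ is affine, (3.3) and the moments computed in Step 2 give
$$\mathcal D\ge\delta t^{N-1}\Big[N\kappa-Ct\Big(|\dot\varepsilon|+\sum_i|\nabla\bar b_i|\Big)\Big]-O(\delta^2t^{2N-2}),$$
where $C$ is independent of $N$ and $T$. By (3.10), we can fix $N\ge3$ so that the bracket is at least $2$ at all times when $\delta=0$. For any $T$ and sufficiently small $\delta$, we then have $\mathcal D\ge\delta t^{N-1}$ and $\|F\|^2/\mathcal D=O(\delta)$ on $(0,T]$.

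Finally, apply (3.7) to the limiting linear equation for $M/\delta$. It gives
$$\lim_{\delta\to0}|M-M^*|/s=O(\varepsilon t^{-4/3})\quad\text{as }t\to\infty.$$
Hence (3.9) holds at a sufficiently large fixed $T$, for all small $\delta$. Step 3 and Lemma 3.2 give a global subsolution from $\mu\otimes\nu$ converging to $\pi$. Theorem 3.5 proves (a). ∎

### 3.4 Fixed Regularization Weight

**Theorem 3.9 (Convergence to a product).** *Let $\beta=0$ and $\Lambda>0$. Under Assumption 1 alone, uncountably many solutions with a common smooth positive initial datum converge in $\mathscr W$ to a product measure that does not minimize $E(\cdot,\Lambda)$.*

*Proof.* Let $\bar\rho_i\propto\mu_i\exp(-|x-a_{3-i}|^2/2\Lambda)$. The derivative of its mean with respect to $a_{3-i}$ is $\operatorname{Cov}(\bar\rho_i)/\Lambda$, which is at most $(1+\lambda\Lambda)^{-1}\mathrm I$ by the Poincaré inequality. By contraction, we can choose $a_1,a_2$ to be the means of $\bar\rho_1,\bar\rho_2$. Then $\bar b_i=0$. The product $\bar\rho$ is not a minimizer, because coupling its marginals optimally lowers the cost.

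For test fields $\xi_i$ and $\kappa>0$, put $R_i^0=\nabla\cdot\xi_i$ and $H_i^0=\kappa\xi_i+\mathcal T_iR_i^0$. We require
$$\int H_1^0=\int yR_2^0,\qquad\int H_2^0=\int xR_1^0,\qquad\int x\otimes H_1^0=\int H_2^0\otimes y,$$
$$\int x\cdot H_1^0-\sum_ia_{3-i}\cdot\int xR_i^0=1.$$
The linear map defining this system is a fixed map plus $\kappa$ times the surjection
$$(\xi_1,\xi_2)\mapsto\Big(\int\xi_1,\ \int\xi_2,\ \int x\otimes\xi_1-\int\xi_2\otimes y,\ \int x\cdot\xi_1\Big).$$
So the system is solvable for large $\kappa$. Apply Lemma 3.6 with
$$R=-\delta e^{-\kappa t}\,\mathsf L\big((R_1^0,H_1^0),(R_2^0,H_2^0)\big).$$
It gives $\|F\|=O(\delta e^{-\kappa t})$ and $\mathcal D=\kappa\delta e^{-\kappa t}+O(\delta^2e^{-2\kappa t})$. For small $\delta$, Lemma 3.2 and Theorem 3.5 apply. ∎

## 4 The Gaussian Test Case

The first experiment in [8] uses isotropic Gaussians in the plane. In that setting, the one coupling omitted from Theorem 3.8(b) is also a limit.

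**Corollary 4.1 (The set of limits).** *Let $\mu$ be an isotropic Gaussian and $\nu$ any nondegenerate Gaussian. For every $\beta>0$, the set of limits of solutions of (2.1) is exactly $\mathcal G$.*

*Proof.* By Theorems 3.1 and 3.8, only $\pi_{\max}$ remains. Choose coordinates in which $P_i=\operatorname{diag}(p_{ik})$. For independent standard normals $G_k$, let
$$X_k=a_{1k}+\varsigma_{1k}G_k,\qquad Y_k=a_{2k}-\varsigma_{2k}G_k,\qquad\varsigma_{ik}>0.$$
The law of $(X,Y)$ solves (2.1) if the means follow (3.6), $\dot\Lambda=\beta K$, and
$$\dot\varsigma_{ik}=-\varsigma_{1k}-\varsigma_{2k}-\Lambda\,(p_{ik}\varsigma_{ik}-1/\varsigma_{ik}).$$
The bound $K\le E(0)/\Lambda(0)$ keeps the means and standard deviations in a compact parameter set, so the solution is global. Since $K\to0$, it converges to $\pi_{\max}$. ∎

**Displacement Convexity.** The convexity of the marginal entropy asserted in [8, Lemma 3.1] already fails for Gaussians. For independent standard normal vectors $G,G'$, the laws of $(G+sG',G'+sG)$ with $|s|<1$ form a Wasserstein geodesic. Along it, $\int\rho_1\log\rho_1=\text{const}-\frac d2\log(1+s^2)$, which is strictly concave. The gap in the argument is that an optimal coupling of two joint laws need not project to an optimal coupling of their marginals.

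**Scope.** The solutions of Theorem 3.5 have continuous positive marginals, but their joint laws are singular for almost every $t>0$. Our results show that the equation and its energy identity do not select the optimal plan. They do not decide the behavior of solutions that remain smooth, or of schemes with added noise or density smoothing. The converse to Theorem 3.1 is proved only for $d\ge2$ and under Assumption 2.
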